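# LOWER BOUNDS FOR RECIPROCAL NEAREST NEIGHBOUR CLUSTERING OF INDEPENDENT RANDOM POINTS

Claude

*Autonomous unpublished manuscript*

*Keywords:* Probabilistic analysis, lower bounds, Ward's method, median method, nearest neighbours

## 1. Introduction

A hierarchic clustering can be built in passes, each of which merges all pairs of clusters that are one another's nearest neighbours. The idea goes back to [2,3] and underlies recent parallel implementations [4,5].

Murtagh [1] combined it with grid search. For independent points whose density on a square lies between two positive constants, this search finds a nearest neighbour in constant expected time [6]. He obtained planar expected times of O(N) for the median and centroid methods and O(N log N) for Ward's method, and remarked that they carry over to other dimensions. Besides uniform input, he assumed that the cluster centres remain uniformly distributed in every pass.

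The known inputs which force many passes are deterministic rows of points with finely tuned, increasing gaps [4,7]. The probabilistic results known to us are favourable. They include O(log N) passes for the single link method in two random models [4], and finiteness of the clusters at every level of a related hierarchy on Poisson points [8]. We know of no earlier polynomial lower bound on the number of passes for samples from a bounded density in fixed dimension.

We show that the clustering can itself assemble finely tuned rows out of random data. Each bound below concerns N independent points from a distribution which does not depend on N, and holds with probability tending to 1. Times for Ward's method refer to the implementation in [1], which recomputes all nearest neighbours by grid search in every pass. Bounds on passes hold for any search method.

(i) There is a density on the unit square, lying between two positive constants, for which Ward's method takes N^{1/4−o(1)} passes and N^{5/4−o(1)} time, or more. The same is true of the uniform distribution on a certain bounded, connected, open region of the plane. Hence the assumption on cluster centres cannot be dropped.

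(ii) For every bounded density on the unit d-cube, with d fixed, Ward's method takes time Ω(N log N) if d = 2 and Ω(N^{2d/(d+2)}) if d ≥ 3. For this implementation, the planar bound of [1] therefore cannot be lowered, and it does not extend to higher dimensions.

(iii) For the uniform distribution on a certain bounded open subset of the line, the median method takes at least N^{3/5−o(1)} passes. If all nearest neighbours are recomputed in every pass, it makes at least N^{6/5−o(1)} searches.

The main result is (i), proved in Sections 4 and 5. Results (ii) and (iii) are proved in Sections 3 and 6.

## 2. The clustering algorithm

A cluster A has a mass m_A and a centre x_A. In Ward's method the centre is the centroid, and the dissimilarity is

$$W(A,B)=\frac{m_Am_B}{m_A+m_B}|x_A-x_B|^2=\min_y\left(m_A|x_A-y|^2+m_B|x_B-y|^2\right).$$

The minimum is attained at the centre of A∪B. We often use the form

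$$|x_A-x_B|^2=W(A,B)/m_A+W(A,B)/m_B. \tag{1}$$

In the median method, which we consider only on the line, the new centre is the midpoint of the old ones and W is the distance between centres.

The *height* of a merge is W(A,B), its *length* is |x_A−x_B|, and its *location* is the new centre. With probability 1, different pairs of clusters never have equal dissimilarities, and we assume this throughout. The nearest neighbour (NN) of a cluster is the other cluster of least dissimilarity from it. Two clusters which are each other's NN are reciprocal NNs (RNNs). The following is Algorithm 3 of [1].

**Algorithm R**

*Step 1.* Compute the NN of each current cluster.

*Step 2.* Merge every RNN pair.

*Step 3.* If more than one cluster remains, begin a new pass at Step 1.

Both methods are reducible [9]: if W(A,B) is at most min{W(A,X), W(B,X)}, then W(A∪B,X) is at least this minimum. On the line this is clear. For Ward's method it follows from the Lance–Williams formula

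$$W(A\cup B,X)=\frac{(m_A+m_X)W(A,X)+(m_B+m_X)W(B,X)-m_XW(A,B)}{m_A+m_B+m_X},$$

in which X may be any weighted point. Induction gives the following.

**(R)** If all members of a family of clusters have dissimilarity at least h from X, so has every cluster built from them by merges of height at most h. The same holds with "greater than h" in place of "at least h".

We also use some standard consequences of reducibility (see [4,10]). Every order of RNN merges produces the same hierarchy. At each stage, the dissimilarity of a cluster from its NN is at least the height at which the cluster was formed. Always merging the least dissimilar pair performs the merges in increasing order of height.

Let P_t be the partition formed by the merges of height at most t. Its clusters have mutual dissimilarities greater than t. For Ward's method, (1) then shows that

$$\text{the balls with centres }x_A\text{ and radii }\sqrt{t/(2m_A)},\quad A\in P_t,\quad\text{are disjoint.} \tag{2}$$

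The next proposition is the mechanism of the examples in [4,7]. We state it so that no knowledge of the remaining clusters, or of the timing of earlier merges, is needed.

**Proposition 1.** *Let B_1, …, B_q be distinct clusters of P_t, and suppose that B_i is the NN of B_{i+1} in P_t for each i < q. Then Algorithm R does not merge B_i into a larger cluster before pass i/2.*

*Proof.* Let p_i be the pass in which B_i is so merged, and put w = W(B_i,B_{i+1}) > t. Suppose that B_{i+1} merges with X ≠ B_i, at height h. The cluster X is built from members of P_t by merges lower than h, so (R) excludes h < w. As there are no ties, h > w.

If p_i ≥ p_{i+1}, then at the start of pass p_{i+1} the set B_i is a union of current clusters. All have dissimilarity at least h from B_{i+1}, and they form B_i by merges of height at most t. Now (R) gives w ≥ h, a contradiction.

Hence p_i < p_{i+1} unless B_i and B_{i+1} merge with each other, and that cannot happen for two consecutive values of i. □

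## 3. The cost of grid search for Ward's method

The analysis in [1] rests on two assumptions, which we paraphrase.

**Hypothesis 1.** The input is an independent uniform sample from a bounded region.

**Hypothesis 2.** The centres present at the start of each pass are again uniformly distributed.

We never assume Hypothesis 2. Below, c and C denote positive constants which may change from line to line.

Let the data lie in the unit d-cube, each point having mass 1. In a pass with n clusters, the implementation in [1] divides the cube into Θ(n) equal cubical cells. The search from A visits layers of cells until the grid is exhausted, or until even a singleton in an unvisited cell could not improve on the best candidate.

Write W_A for the dissimilarity of A from its NN. The search visits every cell within distance √W_A of x_A, so it costs at least

$$c\max\{1,\;n\min(W_A,1)^{d/2}\}. \tag{3}$$

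Suppose that the points have a bounded density f. In this section constants may depend on d and f. Let h_k be the kth largest merge height. Just below this height there are k+1 clusters, and the balls in (2) have radii at most √d. Comparing volumes gives Σ(h_k/m_A)^{d/2} ≤ C. Since Σm_A = N, convexity yields

$$h_k\le CNk^{-1-2/d}. \tag{4}$$

The reverse inequality follows from a standard quantization argument. The sum S_k = Σ_{i≥k}h_i is the sum of squared distances from the points to their centres when k clusters remain. Divide the cube into g^d equal cubes, where g = ⌈(4·3^d k sup f)^{1/d}⌉. By the Chernoff bound, with probability tending to 1, each of them contains at most 2N(sup f)/g^d points, simultaneously for all k ≤ N/log²N. At most N/2 points then lie within 1/g of any given k centres. Thus S_k ≥ cNk^{−2/d}.

By (4), a sufficiently large constant integer b satisfies S_{bk} ≤ S_k/2. Hence bk·h_k ≥ S_k − S_{bk} ≥ S_k/2, and

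$$h_k\ge cNk^{-1-2/d}\qquad(k\le N/\log^2N).$$

List the merges in the order in which Algorithm R performs them. The ith from the end belongs to a pass with more than i clusters. If its height is h, the search which finds it costs at least ci·min(h,1)^{d/2}. By the rearrangement inequality, the total cost is at least

$$c\sum_k k\min(h_k,1)^{d/2}\;\ge\;cN^{d/2}\sum_{N^{d/(d+2)}\le k\le N/\log^2N}k^{-d/2}.$$

Evaluating the last sum gives result (ii).

**Proposition 2.** *Fix d ≥ 2 and a bounded density on the unit d-cube. With probability tending to 1, Algorithm R for Ward's method with grid search takes time Ω(N log N) if d = 2, and Ω(N^{2d/(d+2)}) if d ≥ 3.*

## 4. A density which orders the cluster centres

We concentrate most of the probability near the sites of a slightly distorted lattice, leaving a fixed fraction ε as background. Ward's method is known to recover well-separated clusters [11], but here the background leaves no separation. Nor would a relative error of order ε be small enough, since it could destroy any row longer than about 1/ε. We will show that a block of side s suffers a relative error of only O(ε/s).

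Let η = 1/200. For a positive integer J and i ∈ ℤ, put p = i + ½ and

$$\xi_i=p+\eta\Big[\sum_{j=0}^{J-1}\sin(\pi p/2^j)+4^J\cos(p/4^J)\Big].$$

The sines will pair off blocks at successive scales, and the cosine will arrange the largest blocks in long rows. Let ξ_{j,q} be the mean of ξ_i over q2^j ≤ i < (q+1)2^j. The right gap minus the left gap at this mean is

$$\Delta_{j,q}=\xi_{j,q+1}-2\xi_{j,q}+\xi_{j,q-1}.$$

**Proposition 3.** *Each gap ξ_{j,q+1} − ξ_{j,q} lies between 0.96·2^j and 1.04·2^j. If j < J, then (−1)^qΔ_{j,q} ≤ −η/20. If 0 ≤ q < 2^J, then Δ_{J,q} ≤ −η/20.*

*Proof.* The bracket has derivative at most 2π+1 in modulus, which gives the first claim.

A second difference with step 2^j multiplies a sinusoid of frequency θ by −(2 − 2cos 2^jθ). This factor has modulus at most (2^jθ)², and it vanishes for the sines of index less than j.

Let j < J. The mean of the sine of index j has sign (−1)^q and modulus 1/(2^j sin(π/2^{j+1})) ≥ 2/π. It therefore contributes at most −8/π to (−1)^qΔ_{j,q}/η. The sine of index j+1 has modulus 1/√2 at the midpoint of the range, so it contributes at most √2. The later sines contribute at most Σ_{k≥2}π²/4^k = π²/12, and the cosine at most 1/4. Finally,

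$$8/\pi-\sqrt2-\pi^2/12-1/4>1/20.$$

For j = J only the cosine contributes. When 0 ≤ q < 2^J, its contribution to Δ_{J,q}/η is at most −4^J(2 − 2cos 2^{−J})cos 1 < −1/20. □

The *sites* are the points (ξ_i, 3ξ_k/2). They are at least 0.96 apart, and every point of the plane is within 0.94 of a site. The *tile* of a site is its Voronoi rectangle. Its *nucleus* is the square of side ε centred on it, where ε is a small absolute constant fixed in Section 5.

Put Λ = J²4^J. *Patch J* consists of the tiles with −Λ ≤ i,k < Λ. Shrink it by the factor a_J = c_0/(J²Λ), so that its diameter is O(c_0/J²). For a small constant c_0, the patches J = 1, 2, … can be placed disjointly along the diagonal of the open unit square, accumulating only at a corner.

Call a density on the square *adapted* if, for some constant β > 0, every tile of every patch J has probability βa_J², of which a fraction at least 1−ε lies in the nucleus. Here are two examples.

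(a) In each tile, spread probability (1−ε)a_J² uniformly over the nucleus and εa_J² uniformly over the tile. Spread the remaining probability uniformly outside the patches. This density lies between two positive constants.

(b) In each tile, keep only the nucleus and two thin strips, horizontal and vertical, through the site. Choose their width so that the area kept is a_J²ε²/(1−ε). Keep everything outside the patches, and take the interior of the resulting set. This is a connected open region whose uniform density is adapted.

Fix an adapted density. Given N, let J be largest such that M = Nβa_J² ≥ log²N. Then

$$M=\Theta(\log^2N),\qquad J=\Theta(\log N),\qquad 16^J=\Theta(N/\log^{10}N). \tag{5}$$

We now use the unshrunk coordinates of patch J, and give each point mass 1/M. This divides all dissimilarities by Ma_J² and leaves the passes unchanged. Each tile of the patch has expected mass 1. For large N the patch contains the disc of radius 0.9Λ about the origin.

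A *block of level 2j* is a set of 2^j × 2^j sites whose index ranges are dyadic intervals. A *block of level 2j+1* is defined likewise, with 2^{j+1} columns and 2^j rows. In both cases put s = 2^j. We use levels 0 to 2J. Each block of positive level is the union of two *siblings* of the preceding level. Write z_S for the mean of the sites of a block S.

With probability tending to 1, the sample has the following property.

**(S)** Every tile of the patch has mass at most 2ε outside its nucleus. For every block S in the patch, the points in its tiles have mass |S| + O(εs), and their first moment about z_S is O(εs²).

Indeed, the expected mass is |S|. The expected moment is O(εs²), because the mean of the distribution on each tile is within O(ε) of its site. The variances of the mass and of each coordinate of the moment are O(s²/M) and O(s⁴/M). One point contributes at most 1/M and O(s/M) respectively. Bernstein's inequality bounds each of the O(N) failure probabilities by C exp(−cε²M), which suffices by (5).

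We assume (S) from now on. For small ε it implies that each tile has mass at most 2 and each nucleus has mass at least 3/4.

## 5. Ward's method on an adapted density

Up to the end of Proposition 6, constants are independent of ε, and N is large in terms of ε and β. We study merges in increasing order of height.

For a function φ put ν_t(φ) = Σ_{A∈P_t} m_Aφ(x_A). Taylor's formula at the new centre gives the following.

**(T)** A merge of height w changes ν(φ) by at most w/2 times the maximum of ‖∇²φ‖ on the segment joining the two centres. If φ is convex on that segment, ν(φ) does not increase.

In Propositions 4 and 5 we consider only merges of height at most a constant τ ≤ 1. By (1), their lengths are at most √(2M) = O(log N).

We count clusters and merges with weights which decay exponentially away from a base point. Such weighted counts were used by Bateni et al. [7] to bound the depth of a dendrogram. Our weights decay on a scale O(log N). Consequently, everything located more than D = √Λ from the base point contributes o(1) to each sum below, uniformly in the base point and in t. No information about the points outside the patch is needed.

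Put ρ = 1/100. We first show that mass does not move far.

**Proposition 4.** *There is an absolute constant τ ∈ (0, ρ²/2] such that, for small ε, the following hold within distance 0.8Λ of the origin. Every merge of height at most τ has length less than 20. For every site and every t ≤ τ, the clusters of P_t centred within ρ of the site have total mass at least 1/2.*

*Proof.* Let z be any point within 0.85Λ of the origin. Suppose that all merges within D of z have length at most L, where 1 ≤ L = O(log N). Put

$$\omega(x)=\exp\Big(-\tfrac1{10}\sqrt{1+|x-z|^2/L^2}\Big).$$

This function changes by a factor at most e^{1/10} over distance L. Also ‖∇²ω‖ ≤ Cω/L² and ∫ω ≤ CL². Writing w and y for the height and location of a merge, define

$$F(t)=\sum_{t<w\le\tau}\omega(y),\qquad E(t)=\sum_{w\le t}w\,\omega(y),\qquad\text{so that}\quad E(t)\le\int_0^tF. \tag{6}$$

A merge of length at most L reduces Σω(x_A) by at least ω(y)/2. Hence F(t) ≤ 2Σ_{A∈P_t}ω(x_A) + o(1).

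By (2), the clusters whose discs have radius greater than L contribute O(1) to this sum. The others satisfy Σω(x_A)/m_A ≤ CL²/t. By (S) and (T), we have ν_t(ω) ≤ C(L² + E(τ)/L²). The Cauchy–Schwarz inequality now gives

$$F(t)\le C+C\sqrt{(L^4+E(\tau))/t}.$$

Integrating over (0,τ) and solving for E(τ), we obtain E(τ) ≤ C√τ L².

For r ≤ L, take a smooth φ with values in [0,1] which is 1 within r/2 of z, vanishes beyond r, and has Hessian O(r^{−2}). A merge whose segment meets its support is located within 2L of z, so ω(y) ≥ c. Thus (T) gives, for all t ≤ τ,

$$\text{mass of }P_t\text{ centred within }r\text{ of }z\;\ge\;\text{sample mass within }r/2\text{ of }z\;-\;C\sqrt\tau\,L^2/r^2. \tag{7}$$

Consider a merge of length λ ≥ 20 within 0.84Λ of the origin, and suppose that no merge within 2D of it is longer than 2λ. Let A be its lighter cluster and w its height. Just before the merge, (1) shows that every other centre is at distance at least √(w/m_A) ≥ λ/√2 from x_A.

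Choose z at distance λ/4 from x_A, and put r = λ/5 and L = 2λ. The disc of radius r about z then contains no centre, whereas the disc of radius r/2 contains a nucleus. For small τ this contradicts (7).

So every such merge has another, more than twice as long, within distance 2D. Starting within 0.82Λ of the origin, O(log log N) repetitions would stay within 0.84Λ and produce a length greater than √(2M). Hence all merges within 0.82Λ are shorter than 20.

Finally, apply (7) at a site with L = 20 and r = ρ. For small τ the right side is at least 1/2. □

Next we show that the background is absorbed, and that it disturbs a block only along its boundary.

**Proposition 5.** *If ε is sufficiently small, each tile within 0.6Λ of the origin contains the centre of exactly one cluster of P_τ. For a block S of such tiles, the union B_S of these clusters has mass |S| + O(εs) and centre z_S + O(ε).*

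*Proof.* Let u(x) be the distance from x to the nearest site, and let g = min(u, 1/4). Write u_A and g_A for their values at x_A. If t ≤ τ and A ∈ P_t is centred within 0.75Λ of the origin, then

$$t/m_A\le(u_A+\rho)^2. \tag{8}$$

This follows from (1) if another cluster is centred within ρ of the site nearest to x_A. Otherwise Proposition 4 gives m_A ≥ 1/2, and t/m_A ≤ 2τ ≤ ρ². Letting t increase to w, we see that (8) holds with t = w for both parties to a merge of height w.

Call a merge *inner* if both centres are within 1/4 of the same site, and *outer* otherwise. We claim that an outer merge of A and B, in the region where (8) holds, satisfies

$$g(y)\le g_A+g_B-\rho. \tag{9}$$

If u_A and u_B were both at most 1/4, then (1) and (8) would bound the length by 0.26√2 < 0.96 − 1/2, and the merge would be inner. So we may assume u_A > 1/4. If u_B ≥ ρ, then (9) is immediate. If u_B < ρ, the length λ exceeds 0.24, and

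$$|y-x_B|=\frac{w}{m_B\lambda}\le\frac{4\rho^2}{0.24}<\rho.$$

Then g(y) < 2ρ, and (9) holds again.

Take a smooth partition of unity (φ_z), indexed by the sites, with uniformly bounded first and second derivatives. We require that φ_z be 1 within 1/4 of z and vanish beyond distance 2. Products of one-dimensional partitions have these properties. For a site z_0 within 0.7Λ of the origin, put

$$\omega(x)=\sum_z e^{-\kappa|z-z_0|}\varphi_z(x),\qquad \Psi(x)=\sum_z e^{-\kappa|z-z_0|}\varphi_z(x)\,|x-z|^2.$$

Here κ is an absolute constant, so small that ω changes by a relative amount at most ρ over distance 20. In particular ω ≥ 1/2 on the tile of z_0. We have Ψ ≥ ωu² and ‖∇²Ψ‖ ≤ Cω. Within 1/4 of any site, ω is constant and Ψ is convex.

Define F and E as in (6), using this ω and summing over outer merges only. By (S) and (T),

$$\nu_t(\Psi)\le C(\varepsilon+E(t)). \tag{10}$$

Let G(t) = Σ_{A∈P_t}ω(x_A)g_A. An inner merge does not increase G, since g(y) ≤ max(g_A,g_B). By (9), an outer merge within D of z_0 reduces G by at least ρω(y)/2. Hence F(t) ≤ CG(t) + o(1).

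By (8), the discs in (2) near z_0 have bounded radii, so Σω(x_A)/m_A ≤ C/t. Cauchy–Schwarz gives G(t)² ≤ Cν_t(Ψ)/t. With (10), this yields an absolute constant K such that

$$tF(t)^2\le K(\varepsilon+E(t))\qquad(0<t\le\tau). \tag{11}$$

We deduce that outer merges stop at height O(ε). From (6) and (11),

$$E(t)\le2\sqrt{Kt(\varepsilon+E(t))}\le2Kt+\tfrac12(\varepsilon+E(t)).$$

Put K′ = 4K+2. Then ε + E(t) ≤ K′t for ε ≤ t ≤ τ, and F(ε) ≤ K′.

Fix an integer b > 8KK′, and take ε so small that b^bε ≤ τ. Since F is non-negative and non-increasing, some t = b^iε with 0 ≤ i < b satisfies F(t) − F(bt) ≤ K′/b. For this t,

$$\varepsilon+E(bt)\le K't+bt\cdot K'/b=2K't.$$

By (11), F(bt)² ≤ 2KK′/b < 1/4, and so F(b^bε) < 1/2. An outer merge in the tile of z_0 has weight at least 1/2. Therefore none has height in (b^bε, τ].

This holds for every z_0 within 0.7Λ of the origin. For z_0 within 0.65Λ it follows that E(τ) ≤ E(b^bε) + o(1) = O(ε). Thus the outer merges located in the tile of z_0 have total height O(ε), and ν_τ(Ψ) = O(ε) by (10).

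If two clusters A and B of P_τ were centred in this tile, we would have

$$\tau<W(A,B)\le m_A|x_A-z_0|^2+m_B|x_B-z_0|^2\le2\nu_\tau(\Psi)=O(\varepsilon),$$

which is false for small ε. By Proposition 4 there is exactly one such cluster, and it is centred within ρ of z_0.

Finally, put φ_S = Σ_{z∈S}φ_z. The mass of B_S and its moment about z_S are ν_τ(φ_S) and ν_τ((x−z_S)φ_S). The function φ_S agrees with the indicator of the tiles of S on all nuclei, and everywhere outside O(s) boundary tiles. By (S), the two quantities at t = 0 are therefore |S| + O(εs) and O(εs²).

Both test functions are affine within 1/4 of each site, so inner merges do not change these quantities. Their Hessians vanish except within O(1) of the boundary of the block, where they are O(1) and O(s) respectively. The outer merges which meet this zone are located in O(s) tiles, so their total height is O(εs). By (T), they change the mass by O(εs) and the moment by O(εs²). Since |S| ≥ s², the proposition follows. □

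We also call the sets B_S blocks. Two of them, of the same level l, satisfy

$$W(B_S,B_{S'})=2^{l-1}|z_S-z_{S'}|^2\,(1+O(\varepsilon/s)). \tag{12}$$

Put σ_l = s for even l and σ_l = 3s/2 for odd l, and let H_l = 2^{l−1}σ_l². Then H_l = Θ(4^l) and H_{l+1} ≥ 3.5H_l.

By the *neighbours* of a block we mean the two horizontally adjacent blocks if l is even, and the two vertically adjacent blocks if l is odd. By Proposition 3, |z_S − z_{S′}| lies between 0.96σ_l and 1.04σ_l for neighbours, and is at least 1.28σ_l otherwise. The margin η/20 in that proposition is a relative margin of order 1/s. We can therefore fix ε so small that the errors in (12) are dominated at all levels at once, which gives the following.

**(L)** Neighbours of level l have dissimilarity between 0.9H_l and 1.1H_l. Other pairs of level l have dissimilarity at least 1.5H_l. For l < 2J, the less dissimilar neighbour of a block is its sibling. For l = 2J and column index 0 ≤ q < 2^J, it is the neighbour on the right.

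**Proposition 6.** *Put t_0 = τ and t_{l+1} = 2H_l. For 0 ≤ l ≤ 2J, the clusters of P_{t_l} centred within 0.4Λ of the origin are exactly the blocks of level l centred there.*

*Proof.* Let R_l = 2√(MH_l), so that R_l ≥ 2σ_l. Two weighted points of mass at least 1/M which are more than R_l apart have dissimilarity greater than t_{l+1}.

We prove the assertion by induction with a radius r_l in place of 0.4Λ, where r_0 = Λ/2 and r_{l+1} = r_l − 5R_l. This suffices because ΣR_l = O(4^J log N) = o(Λ). The case l = 0 is Proposition 5.

Assume the assertion for some l < 2J. By (L), each block of level l centred within radius r_l − R_l has its sibling as NN in P_{t_l}. So every block of level l+1 centred within r_l − 2R_l is the union of an RNN pair. Merge these pairs to obtain a partition P′. All merges so far have height at most t_{l+1}. Hence P_{t_{l+1}} arises from P′ by further merges of height at most t_{l+1}.

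Within radius r_l − 3R_l, the clusters of P′ are exactly the blocks of level l+1. Call those within r_l − 4R_l *deep*. Since 0.9H_{l+1} > t_{l+1}, a deep block has dissimilarity greater than t_{l+1} from every other cluster of P′. By (R), none of the further merges involves a deep block.

It remains to show that no other centre enters the disc of radius r_{l+1}. Let X be a point of this disc, given mass 1/M. Every cluster of P′ which is not deep has dissimilarity greater than t_{l+1} from X. By (R), so has every cluster formed from them by the further merges. None of these is centred at X. □

Now consider the blocks of level 2J whose row and column indices lie in [0, 2^J). They are within O(4^J) of the origin, and R_{2J} = o(Λ). By Proposition 6 and (L), the NN of each in P_{t_{2J}} is the block on its right.

Apply Proposition 1 to each row, read from right to left. No block with column index less than 2^{J−1} is merged into a larger cluster during the first 2^{J−2} passes. By (5), the number of passes is Ω(N^{1/4}/log^{5/2}N).

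These waiting blocks have total mass μ = Θ(16^J). At the start of each of the first 2^{J−2} passes, they are unions of current clusters. Each such cluster belongs to the hierarchy, so it is either a subset of a block of level 0 or a block of positive level. There are two cases.

If subsets of blocks of level 0 carry half the mass μ, there are Ω(μ) of them, and the pass costs Ω(N/log^{10}N).

Otherwise blocks of positive level carry half the mass. By (L), such a block A was formed at height at least cm_A². In the original units this gives W_A ≥ cθm_A², where θ = Ma_J² = Θ(log⁴N/N). Also θm_A² = O(θ16^J) = o(1). There are at most n such blocks, so (3) and Cauchy–Schwarz bound the cost of the pass below by

$$cn\theta\sum_A m_A^2\ge c\theta\mu^2=\Omega(N/\log^{16}N).$$

Multiplying by the number of passes gives result (i).

**Proposition 7.** *Let ε be a sufficiently small absolute constant, and fix an adapted density, such as (a) or (b) of Section 4. With probability tending to 1, Algorithm R for Ward's method makes Ω(N^{1/4}/log³N) passes. With the grid search of Section 3 it takes time Ω(N^{5/4}/log^{19}N).*

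## 6. The median method on the line

The median method ignores cluster sizes, so a balanced hierarchy averages its sampling errors with equal weights. On the line this permits still longer rows.

For J ≥ 2, put Q = ⌊2^{3J/2}/J⌋ and δ = J2^{−J/2}. Patch J now consists of Q2^J open unit intervals, numbered from 0. Let v(i) be the exponent of 2 in i. The distance between the midpoints of intervals i−1 and i is

$$10(1+v(i))\quad\text{if }v(i)<J,\qquad\qquad 10(1+J)+5q\delta\quad\text{if }i=q2^J.$$

Since Qδ ≤ 2^J, the patch has length Θ(Q2^J). Shrink it to length 1/J². Lay the patches out in order, with a gap of 2/J² after patch J. The union U of all the intervals is bounded and open.

Draw N points uniformly from U. An interval of patch J has probability Θ(2^{−5J/2}/J). Choose the largest J for which its expected number of points is at least log²N. Then J = Θ(log N) and Q = Θ(N^{3/5}/log^{14/5}N). With probability tending to 1, no interval of patch J is empty.

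We work in the unshrunk units of this patch. The gaps on either side are longer than the patch, so other patches do not affect it at the heights considered. In P_1 each interval forms one cluster, centred in that interval.

For j ≤ J, the dyadic runs of 2^j intervals are translates of one another. Let s_j be the distance between the first and last midpoints of a run. Suppose that j < J and that each run forms a cluster, centred at the mean of its 2^j centres from P_1. Sibling runs are then at distance at most s_j + 10(1+j) + 1. Other adjacent runs are at distance at least s_j + 10(2+j) − 1. A merge on the line only increases the distances to adjacent clusters, so all siblings merge before any other pair in the patch. By induction, the Q runs of 2^J intervals are clusters of some P_t, each centred at the mean of its centres from P_1.

Condition on the allocation of the points to intervals. The offsets of the centres in P_1 from the midpoints are then independent, symmetric, and at most 1/2 in modulus. By Hoeffding's inequality, the mean offset in a run of 2^J intervals exceeds δ in modulus with probability at most 2exp(−2J²). With probability tending to 1 this happens for no run.

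The distance between runs q−1 and q is then within 2δ of s_J + 10(1+J) + 5qδ, so it increases strictly with q. Each run after the first has its predecessor as NN. By Proposition 1 there are at least Q/2 passes, and each of the first ⌊Q/4⌋ begins with at least Q/2 clusters. This gives result (iii).

**Proposition 8.** *For independent uniform points in U, with probability tending to 1, Algorithm R for the median method makes Ω(N^{3/5}/log³N) passes and Ω(N^{6/5}/log⁶N) NN searches.*

## 7. Results and conclusion

Table 1 collects the lower bounds. Since they hold with probability tending to 1, they also hold in expectation.

**Table 1.** Lower bounds for Algorithm R. Times for Ward's method assume the grid search of Section 3.

| Method | Distribution | Passes | Time |
|---|---|---|---|
| Ward | Any bounded density on the square | | Ω(N log N) |
| Ward | Any bounded density on the d-cube, fixed d ≥ 3 | | Ω(N^{2d/(d+2)}) |
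| Ward | Density (a), or uniform on region (b) | N^{1/4−o(1)} | N^{5/4−o(1)} |
| Median | Uniform on the subset U of the line | N^{3/5−o(1)} | N^{6/5−o(1)} |

Region (b) satisfies Hypothesis 1, so the bound of [1] for Ward's method fails by a polynomial factor when Hypothesis 2 is removed. Density (a) shows that the constant-time search result of [6] does not lead to a near-linear bound for Algorithm R on the same class of densities. A better search, or recomputing only those NNs which change, may reduce the times in Table 1. Neither changes the number of passes.

The examples are irregular at arbitrarily small scales: region (b) has infinitely many holes, and U has infinitely many components. The constants in Section 5 are very large, so Proposition 7 is a purely asymptotic statement. We have not determined the number of passes for uniform points in the square itself, nor whether the planar O(N) bounds for the median and centroid methods follow from Hypothesis 1 alone.

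## References

[1] F. Murtagh, Expected-time complexity results for hierarchic clustering algorithms which use cluster centres, Inform. Process. Lett. 16 (1983) 237–241.

[2] C. de Rham, La classification hiérarchique ascendante selon la méthode des voisins réciproques, Cahiers de l'Analyse des Données 5 (1980) 135–144.

[3] J. Juan, Programme de classification hiérarchique par l'algorithme de la recherche en chaîne des voisins réciproques, Cahiers de l'Analyse des Données 7 (1982) 219–225.

[4] B. Sumengen et al., Scaling hierarchical agglomerative clustering to billion-sized datasets, arXiv:2105.11653 (2021).

[5] S. Yu, Y. Wang, Y. Gu, L. Dhulipala and J. Shun, ParChain: a framework for parallel hierarchical agglomerative clustering using nearest-neighbor chain, arXiv:2106.04727 (2021).

[6] J.L. Bentley, B.W. Weide and A.C. Yao, Optimal expected-time algorithms for closest point problems, ACM Trans. Math. Software 6 (1980) 563–580.

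[7] M. Bateni, L. Dhulipala, W. Fletcher, K.N. Gowda, D.E. Hershkowitz, R. Jayaram and J. Łącki, Parallel hierarchical agglomerative clustering in low dimensions, arXiv:2507.20047 (2025).

[8] S. Khaniha and F. Baccelli, Hierarchical clustering algorithms on Poisson and other stationary point processes, arXiv:2503.18555 (2025).

[9] M. Bruynooghe, Méthodes nouvelles en classification automatique de données taxinomiques nombreuses, Statistique et Analyse des Données, no. 3 (1977) 24–42.

[10] D. Müllner, Modern hierarchical, agglomerative clustering algorithms, arXiv:1109.2378 (2011).

[11] A. Großwendt, H. Röglin and M. Schmidt, Analysis of Ward's method, arXiv:1907.05094 (2019).
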